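# Kleinberg's consistency up to a constant factor in every metric space. A dimension-free solution for *k*-means

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kleinberg's consistency axiom asks that a clustering survive any shrinking of distances inside clusters and any stretching of distances between them. The $k$-means optimum violates it already in the plane, and the known remedies restrict either the transformations or the data. We show that, up to a universal constant, the triangle inequality is the only restriction needed. Every finite metric space has a partition into $k$ clusters that stays within a constant factor of the $k$-means optimum after every metric consistency transformation. The constant does not depend on the dimension, on $k$ or on the number of points. The partition is returned by a deterministic, polynomial-time, scale-invariant and $k$-rich clustering function. If the transformation shrinks the clusters by at least a universal factor, this function is exactly consistent and its output is the unique $k$-means optimum of the transformed data. The same holds for $k$-median and $k$-medoids. For non-metric transformations, the best possible factor for $k$-means on $n$ points is $\Theta(\sqrt{\log n})$.

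**Keywords** Cluster analysis · Consistency property · Durable partition · Test data generation · *k*-Means algorithm

## 1 Introduction

Kleinberg (2002) treats a clustering method as a function $f$ from distance functions on a set $S$ of $n$ points to partitions of $S$. A distance function is symmetric, and it is positive on pairs of distinct points. It need not be a metric. His central axiom is the following.

**Property 1** *Given a partition $\Gamma$, a distance function $d'$ is a $\Gamma$-transformation of $d$ if $d'\le d$ on pairs inside a cluster and $d'\ge d$ on all other pairs. A function $f$ is consistent if $f(d')=f(d)$ for every $f(d)$-transformation $d'$ of $d$.*

For a fixed number $k$ of clusters, it is usually accompanied by two further requirements.

**Property 2** *A function $f$ is scale-invariant if $f(cd)=f(d)$ for all $c>0$. It is $k$-rich if its values are exactly the partitions into $k$ clusters.*

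Kłopotek and Kłopotek (2021) proposed to use such axioms as generators of test data: one clustered data set should yield many others whose correct clustering is known. They showed that consistency cannot serve this purpose for $k$-means in two or more dimensions, and they offered two substitutes. Gravitational consistency admits only certain linear contractions of the clusters. Dataset consistency admits all transformations, but needs gaps that grow with $k$ and with the imbalance of cluster sizes.

We ask what can be guaranteed for all data sets and all transformations at once. Let $Q_d(\Gamma)$ be the cost of $\Gamma$, recalled in Section 2. It has an exponent $p\ge1$, and $p=2$ gives $k$-means. Let $\mathrm{OPT}(d)$ be the least cost of a partition into at most $k$ clusters.

**Definition 1** A partition $\Gamma$ into $k$ clusters is *$\alpha$-durable* for $d$ if
$$Q_{d'}(\Gamma)\le\alpha\,\mathrm{OPT}(d')$$
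for every $\Gamma$-transformation $d'$ of $d$ that is a metric. It is *fully $\alpha$-durable* if this holds for non-metric $d'$ too.

Durability demands much more than approximation. The transformation is chosen after $\Gamma$. It may create tight subclusters anywhere, and it may lower the optimum by an arbitrary factor. The optimal partition itself is not $\alpha$-durable for any universal $\alpha$ (Section 3). Nevertheless, a durable partition always exists.

**Theorem 1** *For every $p\ge1$ there are constants $\alpha$ and $\gamma$ with the following property. For all $n\ge k\ge2$ there is a deterministic, polynomial-time, scale-invariant and $k$-rich clustering function $f$ on metrics such that, for every metric $d$ and $\Gamma=f(d)$:*

*(a) $\Gamma$ is $\alpha$-durable for $d$.*

*(b) If a metric $\Gamma$-transformation $d'$ satisfies $d'\le d/\gamma$ inside the clusters, then $f(d')=\Gamma$, and $\Gamma$ is the unique optimum for $d'$ of every center-based cost (2). In particular, for $p=2$ and Euclidean $d'$, it is the unique $k$-means optimum.*

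Non-metric transformations have a small but unavoidable price.

**Theorem 2** *(a) For every metric and every $2\le k\le n$, a fully $O(\sqrt{\log n})$-durable partition can be computed in polynomial time.*

*(b) Let $p=2$. There is $c>0$ such that, for all large $n$, some $k$ and some set of $n$ points on the line admit no fully $c\sqrt{\log n}$-durable partition.*

Section 2 fixes the cost functions, and Section 3 shows why the optimum has to be abandoned. Section 4 describes the partition that replaces it, and Section 5 proves its durability. Section 6 completes the proof of Theorem 1, and Section 7 proves Theorem 2. Section 8 discusses earlier work and open problems.

## 2 *k*-Means and related cost functions

For any distance function, put
$$Q_d(\Gamma)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}d(x,y)^p. \tag{1}$$
If $(S,d)$ lies in a metric space $M$, the *center-based cost* is
$$Q^M_d(\Gamma)=\sum_{C\in\Gamma}\ \inf_{c\in M}\sum_{x\in C}d(x,c)^p. \tag{2}$$
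For $p=2$ and Euclidean $M$, both are the $k$-means cost. In (2), $p=1$ gives $k$-median and $M=S$ gives $k$-medoids. Averaging over $c\in C$ and using the triangle inequality gives, cluster by cluster,
$$\tfrac12Q_d^M\le Q_d\le2^{p-1}Q_d^M. \tag{3}$$
So Theorem 1(a) holds for all these costs.

We write $u\lesssim v$ if $u$ is at most $v$ times a constant depending only on $p$. Logarithms are binary, and $u_+=\max(u,0)$. The closed ball $B(x,t)$ is a subset of $S$ and always refers to the original metric $d$. The cluster of $\Gamma$ containing $x$ is $C(x)$.

Polynomial time means a number of real arithmetic operations, including $p$-th powers and roots, that is polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest distance. Ties are broken by the indices of the points.

## 3 The optimal partition and its dependence on dimensionality

The following example is a quantitative variant of Kleinberg's counterexample.

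**Theorem 3** *For every $m$ and every $\alpha<m/32$, there is a data set in $\mathbb R^m$ whose unique 2-means optimum is not $\alpha$-durable, even for transformations within $\mathbb R^m$.*

*Proof* Take $N$ points within distance $\delta$ of the origin, the $2m$ axis points $\pm e_i$, and the point $y=3e_1$.

First let $\delta=0$. A bipartition with smaller part $E$ costs
$$\sum_x\|x\|^2-\frac1{|E|}\Big\|\sum_{x\in E}x\Big\|^2-O(1/N).$$
The middle term equals $9$ for $E=\{y\}$. If $E$ contains $y$ and $s\ge1$ axis points, it is at most $(3+\sqrt s)^2/(1+s)\le8$. In all other cases it is at most $9/2$. Hence isolating $y$ is the unique optimum for large $N$ and small $\delta$.

Move the axis points to within $\delta$ of $-e_1/2$, and move $y$ to $4e_1$. This is a consistency transformation. As $\delta\to0$ and then $N\to\infty$, the cost of the old optimum tends to $m/2$. The cost of separating the moved axis points from the rest tends to $16$. □

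Only an optimal partition can be $1$-durable, so Theorem 1 cannot hold with $\alpha=1$.

## 4 A partition adapted to local density

In the example, it is cheap to dissolve the cluster $\{y\}$, while splitting the other cluster can be made very profitable. We look for a partition in which dissolving any cluster costs at least about $\lambda$, and no split can be made to gain more than about $\lambda$.

We measure density with a variant of the radius of Mettu and Plaxton (2003).

**Definition 2** At *level* $\lambda>0$, the *radius* and the *weight* of a point are
$$R(x)=\min\{t>0:\ |B(x,t)|\,t^p\ge\lambda\},\qquad w(x)=R(x)^p/\lambda .$$
The weight of a set is the sum of the weights of its points. The *layers* of a set are its intersections with the sets $\{2^i\le R<2^{i+1}\}$, $i\in\mathbb Z$. We write
$$U(x)=B(x,R(x)/3),\qquad I_z=B(z,R(z)),\qquad B_z=B(z,2R(z)).$$

**Lemma 1**

1. *$|R(x)-R(y)|\le d(x,y)$.*
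2. *$|I_x|\ge1/w(x)$, and at most $1/w(x)$ points are at distance less than $R(x)$ from $x$. Hence $1/n\le w\le1$, and a set has at most $\log n+2$ nonempty layers.*
3. *The radius $R'$ at level $2^p\lambda$ satisfies $R\le R'\le2R$.*
4. *$w(U(x))\le2^p$. If $y\notin U(x)$, then $d(x,y)>R(y)/4$.*
5. *If $u\in I_z$ and $x\notin B_z$, then $u\notin U(x)$ and $x\notin U(u)$.*

*Proof* Part 1 follows from $I_x\subseteq B(y,R(x)+d(x,y))$. Parts 2 and 3 follow from the definition; for the open ball, let $t$ increase to $R(x)$. Part 4 follows from parts 1 and 2. In part 5 we have $d(x,u)>R(z)$. Thus $R(u)\le2R(z)<2d(x,u)$, and so $R(x)<3d(x,u)$. □

Fix the constants
$$A=4(2^p+2),\qquad L=900,\qquad c_0=(L+1)^{-p}.$$
The next theorem has a parameter $\eta$. We use $\eta=A$ for Theorem 1 and $\eta=1/\sqrt{\log n}$ for Theorem 2.

**Theorem 4** *Given a metric $d$, a number $2\le k\le n$ and $0<\eta\le A$, one can compute in polynomial time a level $\lambda$ and a partition $\Gamma$ into exactly $k$ clusters such that every cluster $C$ has the following properties.*

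*(S1) $d(x,y)\le L(R(x)+R(y))$ for $x,y\in C$.*

*(S2) Every layer of $C$ has weight $\lesssim1$, and $w(C)\lesssim1+\eta\log n$.*

*(S3) $C$ has a subset $P_C$, its nucleus, on which $R\lesssim\min_CR$. Moreover, $C$ has one of two types:*

- *ball type: $P_C=I_z$ for some $z$ with $B_z\subseteq C$, and $w(P_C)\ge c_0$;*
- *heavy type: $w(C)\ge A$ and $w(P_C)\ge\eta$.*

*(S4) $w(C)/w(P_C)\lesssim1/\eta+\eta\log n$.*

*The partition does not change when $d$ is rescaled.*

The proof is in Appendix A.1. Its main difficulty is to obtain exactly $k$ clusters.

By (S2), layer $i$ of a cluster has $\lesssim\lambda2^{-ip}$ points. Summing over the layers gives
$$|\{x\in C:\ R(x)\ge\rho\}|\lesssim\lambda/\rho^p\qquad\text{for all }\rho>0. \tag{4}$$

## 5 Reasons for durability

Let $\Gamma$ be given by Theorem 4, and let $\Delta$ be a competing partition into at most $k$ parts. A nonempty intersection $C\cap D$, with $C\in\Gamma$ and $D\in\Delta$, is called a *cell*. For $x\in D$ put
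$$F(x)=\sum_{y\in D\setminus C(x)}d(x,y)^p,\qquad X=\sum_{D\in\Delta}\frac1{|D|}\sum_{x\in D}F(x).$$
Only distances between different clusters of $\Gamma$ occur in $X$. Therefore
$$X\le2Q_{d'}(\Delta)\qquad\text{for every }\Gamma\text{-transformation }d'. \tag{5}$$

The central step is that $X$ pays for the disagreement between the two partitions.

**Theorem 5** *One can mark at most one cell in each $D\in\Delta$ so that*
$$\lambda\,(w(W)+t)\lesssim X,$$
*where $W$ is the set of points outside the marked cells and $t$ is the number of clusters of $\Gamma$ with no marked cell.*

The proof is in Appendix A.2. Let $j_C$ be the number of marked cells in $C$. Since $\sum_Cj_C\le k$, we have
$$\sum_{C:\,j_C\ge2}j_C\le2t. \tag{6}$$

**Theorem 6** *For $\eta=A$, the partition of Theorem 4 is $\alpha$-durable, with $\alpha$ depending only on $p$.*

*Proof* Let $d'$ be a metric $\Gamma$-transformation. Take any $\Delta$ and mark cells by Theorem 5. In each $D$ choose a point $c_D$ minimizing $\sum_{x\in D}d'(x,c_D)^p$, and put $a(x)=d'(x,c_D)$ for $x\in D$. Define
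$$\beta_C=\sum_{x\in C}a(x)^p+\lambda\,w(C\cap W).$$
We have $\sum_xa(x)^p\le2Q_{d'}(\Delta)$. By Theorem 5 and (5),
$$t\lambda+\sum_C\beta_C\lesssim Q_{d'}(\Delta). \tag{7}$$

Fix $C$, and let $o\in C$ have the least radius. We claim that
$$\sum_{x\in C}d'(x,o)^p\lesssim\beta_C+j_C\lambda. \tag{8}$$
By (S1), $d'(x,o)\le2LR(x)$ on $C$. This accounts for the points of $C\cap W$.

In a marked cell $K\subseteq C$, choose $u$ minimizing $a(u)+R(u)$, and call the minimum $\rho$. For $x\in K$, the triangle inequality for $d'$ gives
$$d'(x,o)\le a(x)+a(u)+2LR(u)\lesssim a(x)+\rho .$$
Every $x\in K$ has $a(x)\ge\rho/2$ or $R(x)\ge\rho/2$. By (4), $|K|\rho^p\lesssim\sum_{x\in K}a(x)^p+\lambda$. This proves (8).

When $j_C=1$, we need to remove the term $\lambda$ from this bound. Let $C\cap D$ be the marked cell. There are two cases.

- Every $u\in P_C$ lies in $W$ or has $a(u)\ge R(u)$. Then $\beta_C\ge\lambda w(P_C)\ge c_0\lambda$, so the right side of (8) is $\lesssim\beta_C$.
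- Some $u\in P_C\cap D$ has $a(u)<R(u)$. Then use $c_D$ as the center of $C$. A point $x\in C\cap D$ costs $a(x)^p$. A point $x\in C\cap W$ has $d'(x,c_D)\le L(R(x)+R(u))+a(u)\lesssim R(x)$, by (S3). The total is again $\lesssim\beta_C$.

Thus a cluster with $j_C\le1$ has a center of cost $\lesssim\beta_C$, and the other clusters satisfy (8). By (3), (6) and (7), $Q_{d'}(\Gamma)\lesssim Q_{d'}(\Delta)$. □

## 6 Exact consistency under a constant margin

For Theorem 1(b) we need a certificate of optimality that consistency transformations preserve. Let $g_C$ be the distance from a set $C$ to $S\setminus C$, and put $c_1=1/(8p\cdot10^p)$.

**Definition 3** Let $\Gamma$ be a partition of a metric space $(S,d)$ into $k$ clusters, and put $\mu=\min_{C\in\Gamma}|C|g_C^p$. The partition is *evident* if every cluster $C$ satisfies:

(E1) $\operatorname{diam}C\le g_C/100$;

(E2) for some $o_C\in C$ and all $\tau>0$, $\ |\{x\in C:d(x,o_C)\ge\tau\}|\le c_1\mu/\tau^p$.

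An evident partition $\Gamma$ clearly stays evident under every metric $\Gamma$-transformation.

**Theorem 7** *An evident partition is the unique minimizer of every cost (2) among partitions into at most $k$ clusters. In polynomial time one can find it or establish that none exists.*

The proof is in Appendix A.3.

*Proof of Theorem 1* Let $f(d)$ be the evident partition if there is one. Otherwise let it be the partition of Theorem 4 with $\eta=A$. This function is deterministic, polynomial-time and scale-invariant.

An evident partition is $2^p$-durable, by Theorem 7 and (3). Together with Theorem 6, this proves (a).

For $k$-richness, take any partition into $k$ clusters. Set distances to $1$ inside its clusters and to a very large number between them. No other partition into $k$ clusters is within a factor $\alpha$ of the optimum, so $f$ returns this one.

For (b), it suffices to show that $\Gamma$ is evident for $d'$. This is clear if $\Gamma$ was evident for $d$. Suppose then that it comes from Theorem 4, and let $\gamma\ge800L$.

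Take two clusters, and let $x$ have the largest radius in their union. The cluster not containing $x$ has a point $u\notin U(x)$. For ball type this is Lemma 1(5), and for heavy type it follows from $w(U(x))<A$. Hence $d'(x,u)>R(x)/3$. By (S1), both clusters have $d'$-diameter at most $2LR(x)/\gamma$. So their $d'$-distance is at least $R(x)/4$.

The gaps for $d'$ therefore satisfy $g_C\ge\frac14\max_CR$. The $d'$-diameter of $C$ is at most $2L\max_CR/\gamma$, which gives (E1). We also get
$$|C|g_C^p\ge4^{-p}\lambda w(C)\ge4^{-p}c_0\lambda .$$
Let $o_C$ have the least radius in $C$. Then $d'(x,o_C)\le2LR(x)/\gamma$ on $C$, and (4) gives
$$|\{x\in C:d'(x,o_C)\ge\tau\}|\lesssim\frac{\lambda}{(\gamma\tau)^p}\lesssim\frac{\mu}{(\gamma\tau)^p}.$$
This is (E2) once $\gamma$ is large enough in terms of $p$. □

Theorem 1 yields a test generator. Take any data set in $\mathbb R^m$ and compute $f(d)$. Apply to each cluster any injective map with Lipschitz constant at most $1/\gamma$. Place the images so that no distance between points of different clusters has decreased. The unique $k$-means optimum of the new data is then known, although no NP-hard problem has been solved.

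## 7 The impact of the triangle inequality

### 7.1 Proof of Theorem 2(a)

Put $\kappa=\sqrt{\log n}$ and apply Theorem 4 with $\eta=1/\kappa$. By (S3), $w(P_C)\lesssim|C|\,w(x)$ for every $x\in C$. Hence (S2) and (S4) give
$$w(C)\lesssim\kappa,\qquad w(C)/|C|\lesssim\kappa\,w(x)\quad\text{for }x\in C. \tag{9}$$

Let $d'$ be any $\Gamma$-transformation. Take any $\Delta$ and mark cells by Theorem 5, which does not involve $d'$. The pairs occurring in $Q_{d'}(\Gamma)$ are of three kinds.

*Pairs with a point in $W$.* By (S1) and (9), they contribute
$$\lesssim\lambda\sum_{x\in W}\Big(w(x)+\frac{w(C(x))}{|C(x)|}\Big)\lesssim\kappa\lambda\,w(W)\lesssim\kappa X.$$

*Pairs from different marked cells.* By (6), they occur in at most $t$ clusters. By (S1), the whole cost of a cluster is $\lesssim\lambda w(C)$. So they contribute $\lesssim\kappa\lambda t\lesssim\kappa X$.

*Pairs inside one marked cell $K=C\cap D$.* If $|K|\ge|D|/2$, they contribute at most twice the cost of $D$ in $Q_{d'}(\Delta)$. Otherwise, average the inequality
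$$d'(x,y)^p\le d(x,y)^p\le2^{p-1}\big(d(x,v)^p+d(y,v)^p\big)$$
over $v\in D\setminus K$. This bounds their contribution by $2^p|D|^{-1}\sum_{x\in K}F(x)$.

Adding the three bounds and using (5) gives $Q_{d'}(\Gamma)\lesssim\kappa\,Q_{d'}(\Delta)$. □

### 7.2 Proof of Theorem 2(b)

Let $Q(\Gamma\mid\Delta)$ be the part of $Q_d(\Gamma)$ that comes from pairs separated by $\Delta$. Shrinking all distances inside the cells towards zero is a $\Gamma$-transformation. Hence a fully $\alpha$-durable partition satisfies
$$Q(\Gamma\mid\Delta)\le\alpha\,Q(\Delta\mid\Gamma) \tag{10}$$
for every $\Delta$ with at most $k$ parts.

Let $k\ge17$ and $T=k^2$, and allow repeated points for the moment. Place $4^i$ points at $2^{-i}$ for $i=1,\dots,T$, and at least $k^34^T$ points at $0$. Write $s(C)=\sum_{x\in C}x^2$, so that $s(S)=T$.

For a positive data point $x$, fewer than $4/(3x^2)$ points are at least $x$. So the $j$-th largest point is at most $\sqrt{4/(3j)}$, and every set $C$ satisfies
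$$\frac1{|C|}\Big(\sum_{x\in C}x\Big)^2\le\frac{16}3<6. \tag{11}$$

Suppose that $\Gamma$ satisfies (10). Call a cluster *central* if at least half of its points are at $0$. Some cluster $C_0$ has at least $k^24^T$ points at $0$. It is central, and $s(C_0)/|C_0|\le4^{-T}$.

Let $C$ be non-central, with smallest positive point $x$. Then $|C|\le3/x^2$. Form $\Delta$ by moving this one point to $C_0$. Then (10) gives
$$\operatorname{Var}(C)\le\frac1{|C|}\sum_{y\in C}(x-y)^2\le\alpha(x^2+4^{-T})\le2\alpha x^2 .$$
Together with (11), this yields $s(C)\le6\alpha+6$.

Next form $\Delta$ by collecting all points at $0$ in a new part, and merging what remains of the two clusters with the smallest values of $s$. There are at most $k$ parts. Only the merged part contributes to $Q(\Delta\mid\Gamma)$, which is therefore at most $2T/k=2k$. Each central cluster contributes at least $s(C)/2$ to $Q(\Gamma\mid\Delta)$. By (10), the values $s(C)$ of the central clusters sum to at most $4\alpha k$.

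Summing over all clusters gives $k^2\le4\alpha k+k(6\alpha+6)$, that is, $\alpha\ge(k-6)/10$.

So for $\alpha=(k-7)/10$, each of the finitely many partitions $\Gamma$ strictly violates (10) for some $\Delta$. This remains true after a small perturbation that makes the points distinct. For given large $n$, the largest admissible $k$ is of order $\sqrt{\log n}$. □

## 8 Conclusions

On metric data, the conflict between Kleinberg's consistency and the $k$-means objective amounts to a constant factor. One may pay that factor in cost, as in Theorem 1(a), or in the strength of the shrinking, as in Theorem 1(b). Dimension, the number of clusters and gaps in the original data play no role. By Theorem 2, the triangle inequality cannot be dropped from the cost guarantee.

Earlier positive results restrict the objective, the transformations or the data. Single linkage and min-sum clustering are consistent for fixed $k$ (Kleinberg, 2002; Zadeh & Ben-David, 2009), but they optimize other criteria. The $k$-means optimum survives pure stretching between clusters (Ackerman et al., 2010), as well as centric and gravitational contractions (Kłopotek & Kłopotek, 2017, 2021, 2022). Cohen-Addad et al. (2018) and Kłopotek (2023) reconcile $k$-means with modified axioms on well-separated data.

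Two lines of algorithmic work are close to ours. The certified algorithms of Makarychev and Makarychev (2020) return a solution that is optimal for some bounded perturbation of the input. Durability instead concerns all consistency transformations, with no bound on their distortion. Aamand et al. (2023) construct partitions in which no single point is much closer on average to another cluster than to its own. Their ball carving is related to our two cluster types, while Theorem 5 controls arbitrary regroupings of the whole data set.

Among the tools, the radius and the greedy nets follow Mettu and Plaxton (2003). Interpolating between two neighbouring levels is in the spirit of Jain and Vazirani (2001). The dynamic program in Appendix A.3 is a standard device for stable instances (Awasthi et al., 2012).

Our constants are large and have not been optimized, and no experiments were performed. The best values of $\alpha$ and $\gamma$ remain open. We also do not know whether a partition within $1+\varepsilon$ of the optimum can always be made durable with a factor depending only on $\varepsilon$ and $p$.

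## Appendix A: Proofs of selected theorems

### A.1 Proof of Theorem 4

Rescale $d$ so that its smallest positive value is $1$. This makes the construction scale-invariant.

Call a set $V$ a *region with hub $z$* if
$$B_z\subseteq V\qquad\text{and}\qquad d(x,z)\le LR(x)\ \text{ for all }x\in V.$$
Every subset of a region satisfies (S1). By Lemma 1(1) and (2),
$$R(z)\le(L+1)R(x)\ \text{ for }x\in V,\qquad w(I_z)\ge c_0. \tag{12}$$
A partition into regions is called *padded*. We find a suitable padded partition and then cut its regions into clusters.

**Step 1. Nets.** Call $Z\subseteq S$ a *net* at level $\lambda$ if:

(N1) $d(z,\tilde z)>40R(z)$ for distinct $z,\tilde z\in Z$;

(N2) $d(x,Z)\le80R(x)$ for all $x$;

(N3) $R(x)\ge R(z)/4$ whenever $z\in Z$ and $d(x,z)\le4R(z)$.

In the Voronoi partition of a net, the part of $z$ contains $B(z,20R(z))$. So this partition is padded.

To build the *greedy net*, scan the points in order of nondecreasing radius. Accept $x$ if it is farther than $40R(x)$ from all points accepted earlier. This gives (N1), and it gives (N2) with $40$ in place of $80$.

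It also gives (N3) with $1/2$ in place of $1/4$. Indeed, suppose that $d(x,z)\le4R(z)$ and $R(x)<R(z)/2$. Some accepted $\tilde z$ has $R(\tilde z)\le R(x)$ and $d(x,\tilde z)\le40R(x)$. Then $\tilde z\ne z$ and $d(z,\tilde z)\le24R(z)$, contrary to (N1).

By Lemma 1(3), the greedy net of level $2^p\lambda$ is therefore also a net at level $\lambda$.

**Step 2. A path between two nets.** An *elementary step* moves one point between two parts, splits a part in two, or merges two parts. We show that the Voronoi partitions $\mathcal V,\mathcal V'$ of two nets $Z,Z'$ at the same level are joined by $O(n)$ elementary steps through padded partitions.

Call $z\in Z$ and $z'\in Z'$ *partners* if $B_z\cap B_{z'}\ne\emptyset$. By (N3), the radii of partners differ by a factor of at most $4$. Hence
$$d(z,z')\le10\min(R(z),R(z')).$$
It follows that $B_{z'}\subseteq B(z,18R(z))$, and symmetrically. So $B_z\cup B_{z'}$ lies in the Voronoi part of $z$ and in that of $z'$. In particular, no net point has two partners.

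Call the sets $B_z\cup B_{z'}$ for partners, and the sets $B_z$ for partnerless points of either net, *anchors*. The anchors are pairwise disjoint.

Start from $\mathcal V$ and treat each partnerless $z'\in Z'$ in turn. Let $z\in Z$ be the hub of the part containing $z'$. Move the points of $B_{z'}$ into that part one at a time, and then split off $B_{z'}$ with hub $z'$. For $x\in B_{z'}$, conditions (N2) and (N3) give
$$d(x,z)\le82R(z')\le328R(x),\qquad d(x,z')\le8R(x).$$
No other anchor is touched, so all these partitions are padded. We reach a partition $\mathcal V_*$ with exactly one anchor in each part. In the same way we pass from $\mathcal V'$ to a partition $\mathcal V'_*$.

Now pass from $\mathcal V_*$ to $\mathcal V'_*$ by moving the points outside the anchors one at a time. An anchor that comes from a partnerless point has the same hub in both partitions. For an anchor of partners $z,z'$, keep the hub $z$. An arriving point $x$ has $d(x,z')\le80R(x)$, and hence $R(z')\le81R(x)$. Therefore $d(x,z)\le890R(x)$, and the partitions stay padded.

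Reversing the path from $\mathcal V'$ to $\mathcal V'_*$ completes the construction.

**Step 3. Counting clusters.** Put $H=6A+2$ and $b=2^{p+1}$. For $s\in\{1,b\}$ define
$$e_s(V)=\sum_{\text{layers }Y\text{ of }V}\Big(\frac{w(Y)}s-\eta\Big)_+,\qquad \nu_s(\mathcal V)=\sum_{V\in\mathcal V}\Big(1+\Big\lfloor\frac{e_s(V)}H\Big\rfloor\Big).$$
Clearly $e_b\le e_1$ and $\nu_b\le\nu_1$. We seek a level and a padded partition $\mathcal U$ with
$$\nu_b(\mathcal U)\le k\le\nu_1(\mathcal U). \tag{13}$$

If $\mathcal V^+$ arises from $\mathcal V$ by an elementary step, then
$$\nu_b(\mathcal V^+)\le\nu_1(\mathcal V)+1. \tag{14}$$
We check the three kinds of step.

- A move raises $e_1$ of only one part, and by at most $1$.
- A split adds one part, and $e_1(V_1)+e_1(V_2)\le e_1(V_1\cup V_2)$.
- For a merge, convexity and $b\ge2$ give $e_b(V_1\cup V_2)\le\frac12(e_1(V_1)+e_1(V_2))\le\max_ie_1(V_i)$.

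Next compare two levels, with primes denoting quantities at level $2^p\lambda$. By Lemma 1(3), $w\le2^pw'$, and the layer $Y_i$ of a set $V$ lies in $Y'_i\cup Y'_{i+1}$. So $w(Y_i)/b\le\frac12(w'(Y_i')+w'(Y'_{i+1}))$. By convexity,
$$e_b(V)\le e_1'(V). \tag{15}$$

Consider the levels $(2^i/64)^p$ for $i=0,1,\dots$, each with the Voronoi partition of its greedy net. For $i=0$ the net is all of $S$, so $\nu_1\ge n\ge k$. Once $\lambda\ge n(\operatorname{diam}S)^p$, the net is a single point and $w\equiv1/n$, so $\nu_1=1<k$.

Hence there are consecutive levels $\lambda$ and $2^p\lambda$ whose partitions $\mathcal V$ and $\mathcal V'$ satisfy $\nu_1(\mathcal V)\ge k>\nu_1'(\mathcal V')$. Work at level $\lambda$ from now on. By (15), $\nu_b(\mathcal V')<k$.

Follow the path of Step 2 from $\mathcal V'$ to $\mathcal V$, and let $\mathcal U$ be the first partition with $\nu_1\ge k$. Either $\mathcal U=\mathcal V'$, or (14) applies to its predecessor. In both cases (13) holds.

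**Step 4. Cutting the regions.** By (13), we can choose integers $j_V$ for $V\in\mathcal U$, with sum $k$, such that
$$\lfloor e_b(V)/H\rfloor\le j_V-1\le\lfloor e_1(V)/H\rfloor .$$
Fix a region $V$ with hub $z$. We cut it into $j=j_V$ clusters.

Select all layers of $V$ of weight greater than $2b\eta$. Their total weight is at most $2b\,e_b(V)<2bHj$. If it is below $(j-1)H$, select further layers of weight greater than $\eta$ until $(j-1)H$ is reached. This is possible because $e_1(V)\ge(j-1)H$. The selected weight $\theta$ satisfies
$$(j-1)H\le\theta\le2bHj .$$
Each unselected layer weighs at most $2b\eta$, and together they weigh $\lesssim\eta\log n$.

If $j=1$, keep $V$ as a cluster of ball type with nucleus $I_z$. Since $R\le2R(z)$ on $I_z$, properties (S2)–(S4) follow from (12) and the bounds above.

Let $j\ge2$. Every point weighs at most $1$, so each selected layer can be divided greedily into *blocks* of weight between $\eta$ and $2\eta+1$. List all blocks in order of increasing layer. For $i=1,\dots,j-1$, cut the list after the first block at which the cumulative weight reaches $i\theta/j$.

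This gives $j$ *runs*, whose weights differ from $\theta/j$ by at most $2A+1$. Since $3A+1\le\theta/j\le2bH$, every run has weight at least $A$ and $\lesssim1$.

Each run except the first becomes a cluster of heavy type, with its first block as nucleus. That block lies in the lowest layer of the run, so (S2)–(S4) hold.

The remaining cluster $C$ consists of the first run and all unselected layers. It satisfies (S2). There are two cases.

- If $B_z\subseteq C$, then $C$ has ball type with nucleus $I_z$, as for $j=1$.
- Otherwise a later run contains a point of $B_z$, whose radius is at most $3R(z)$. Then $R<6R(z)$ on the whole first run. By (12), this run is a nucleus. It has weight at least $A$, so $C$ has heavy type.

In both cases $w(P_C)\ge c_0$, so (S4) follows from (S2). Every step of the construction takes polynomial time. □

### A.2 Proof of Theorem 5

Put $\varepsilon=c_0/(12\cdot4^p)$. Call $x\in D$ *cheap* if $F(x)<\varepsilon|D|R(x)^p$, and *costly* otherwise. The total weight $\omega$ of the costly points satisfies
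$$\lambda\omega\le X/\varepsilon. \tag{16}$$

In each $D$ fix a cell $K_D$ with the largest number of points. If all cheap points of $D$ lie in $K_D$, mark $K_D$. Otherwise call $D$ *mixed* and mark nothing in it.

**Cheap points outside the largest cell.** Let $x\in D\setminus K_D$ be cheap, and put $E=D\setminus C(x)$. Then $|E|\ge|D|/2$. Each point of $E\setminus U(x)$ contributes more than $(R(x)/3)^p$ to $F(x)$. There are thus at most $3^p\varepsilon|D|\le|D|/8$ such points, and
$$|E\cap U(x)|\ge\tfrac34|E|\ge\tfrac38|D|. \tag{17}$$
By Lemma 1(2), $|D|\le3/w(x)$. Lemma 1(4) now gives
$$w(E\setminus U(x))\le4^pF(x)/\lambda\le4^p\varepsilon|D|\,w(x)\le c_0/4. \tag{18}$$

**The cheap weight in a mixed part.** Let $D$ be mixed, and choose $x$ as above with the largest possible radius. By (18) and Lemma 1(4), $w(E)\le2^p+1$.

If $y\in D\cap C(x)$ is cheap, then (17) applies to $y$ with the same set $E$. So $U(y)$ meets $U(x)$, and $d(x,y)\le2R(x)/3$. There are at most $1/w(x)$ such points $y$, each of weight at most $w(x)$. Therefore the cheap points of $D$ weigh at most
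$$2^p+2=A/4. \tag{19}$$

**Shares.** Give each cluster of $\Gamma$ one unit of *share*. In a cluster of ball type, distribute it over the nucleus in proportion to weight. In a cluster of heavy type, distribute it over the whole cluster in proportion to weight. The share of any point $u$ is at most $w(u)/c_0$.

We claim that the cheap points of a mixed part $D$ have total share at most $1/2$. By (19), those in clusters of heavy type have share at most $1/4$.

Now let $u\in D$ be a cheap point in the nucleus of a cluster of ball type. By Lemma 1(5), $U(u)\subseteq C(u)$. So (17) cannot hold for $u$, and $u$ must lie in $K_D$. Then $x\notin C(u)$, and Lemma 1(5) gives $u\in E\setminus U(x)$. By (18), all such points together have share at most $1/4$. This proves the claim.

**Counting.** At least $k-t$ parts of $\Delta$ contain a marked cell, so at most $t$ parts are mixed. Every point of $W$ is either costly or a cheap point of a mixed part.

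The $t$ clusters without a marked cell lie in $W$ and have total share $t$. Hence $t\le\omega/c_0+t/2$, that is, $t\le2\omega/c_0$. By (19), $w(W)\le\omega+tA/4$. Now (16) completes the proof. □

### A.3 Proof of Theorem 7

Let $\Gamma$ be evident, and write $\ell(x)=d(x,o_{C(x)})$. Take a partition $\Delta\ne\Gamma$ into at most $k$ parts, with arbitrary centers $c_D\in M$.

Say that $D$ is *attached* to $C$ if $d(c_D,o_C)<g_C/2$. A part is attached to at most one cluster. Let $h_C$ be the number of parts attached to $C$. Call a point of $C\cap D$ *stray* if $D$ is not attached to $C$. By (E1), a stray point is at distance at least $0.49g_C$ from its center.

The *excess* of $C$ is the cost of its points under $\Delta$ with these centers, minus the cost of $C$ in (2).

**Clusters with $h_C\le1$.** We claim that the excess is at least $(g_C/5)^p$ times the number of stray points of $C$.

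If an attached center lies within $g_C/4$ of $o_C$, use it for all of $C$. Each stray point is then within $0.26g_C$ of its center, and the other points are unaffected. Otherwise all points of $C$ are at least $0.24g_C$ from their centers, and we use $o_C$ instead. In both cases the claim follows from $u^p-v^p\ge(u-v)^p$ for $u\ge v\ge0$.

In particular, the excess is at least $\mu/5^p$ when $h_C=0$.

**Clusters with $h_C\ge2$.** Compare with the center $o_C$. A stray point costs at least $\ell(x)^p$. An attached center at distance $\sigma>0$ from $o_C$ can improve on $o_C$ only for points with $\ell(x)>\sigma/2$. For such a point it saves at most $p\sigma\ell(x)^{p-1}$.

Group these points by $2^i\sigma\le\ell(x)<2^{i+1}\sigma$. By (E2), the center saves at most
$$\sum_{i\ge-1}\frac{c_1\mu}{(2^i\sigma)^p}\,p\sigma(2^{i+1}\sigma)^{p-1}=p2^{p+1}c_1\mu=\frac{\mu}{4\cdot5^p}.$$
So the excess of $C$ is at least $-h_C\mu/(4\cdot5^p)$.

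**Summation.** Let $t$ clusters have $h_C=0$. As in (6), the values $h_C\ge2$ sum to at most $2t$. If $t\ge1$, the total excess is therefore at least $t\mu/(2\cdot5^p)$.

If $t=0$, every $h_C$ equals $1$. Since $\Delta\ne\Gamma$, some point is stray, and the total excess is at least $\min_C(g_C/5)^p$.

In both cases the excess is bounded below by a positive number independent of the centers. Hence $Q^M_d(\Delta)>Q^M_d(\Gamma)$.

**The algorithm.** A nonempty proper subset $C$ of $S$ satisfying (E1) equals $B(x,\operatorname{diam}C)$ for every $x\in C$. So all such sets can be listed in polynomial time. If two of them meet, the one of smaller diameter lies in the other. Together with $S$, they therefore form a tree under inclusion.

Dynamic programming on this tree finds a partition into $k$ such sets that minimizes $Q^S_d$, if any exists. If there is an evident partition, it is this minimizer, by the first part of the proof. It remains to test (E2), trying every point of a cluster as $o_C$ and every interpoint distance as $\tau$. □
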